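\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\Gap}{\overline{G}}
\newcommand{\ts}{\tau_{sep}}
\newcommand{\past}[1]{\omega_{-\infty}^{#1}}
\newcommand{\eg}[1]{\stackrel{#1}{=}}
\newcommand{\scal}[1]{\langle #1\rangle}
\newcommand{\var}{\mathrm{var}}

\begin{document}
\title{Spike train statistics in noisy Integrate-and-Fire networks with chemical and electric synapses: a short proof of the Gibbs property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the result of Cofr\'e and Cessac that the spike trains of a conductance-based Integrate-and-Fire network with gap junctions follow a Gibbs distribution. The network is finite, with positive leak, non-zero Brownian noise, a bounded and possibly time-dependent stimulus, and symmetric non-negative electric conductances. We use the fact that gap junctions dissipate energy. For the Gaussian representation of the membrane potential on which the original proof is based, a single comparison then gives the continuity of the transition probabilities and the existence of a consistent measure, without the original smallness condition on gap junctions. We also treat the exact transition probabilities of the network, conditioned on the whole spike history. We show that their memory decays exponentially, that they are uniformly positive on the patterns allowed by refractoriness, and that they define a unique Gibbs distribution.
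\end{abstract}

\section{Introduction}

A neuron is influenced by its neighbours in two ways. Chemical synapses change its conductance after each pre-synaptic spike, while electric synapses (gap junctions) pull its membrane potential continuously towards theirs. Both mechanisms store information which survives the reset of the neuron. The probability of a spiking pattern therefore depends on an unbounded past. Gibbs distributions, in the sense of chains with complete connections \cite{FM}, describe this situation when the influence of remote spikes fades.

On the mathematical side, Cessac \cite{C} obtained a unique Gibbs distribution for a conductance-based model with chemical synapses and a random reset. Cofr\'e and Cessac \cite{CC} added gap junctions, with a reset to $0$. They represent the membrane potential by a Gaussian process and treat the gap junction matrix $\Gap$ as a perturbation, which requires its norm to be smaller than the leak conductance $g_L$. They bound separately the variations of the flow, of the synaptic term, of the stimulus term and of the covariance. They then pass to transition probabilities through a theorem on boundary sensitivities of diffusions \cite{CGK}. Positivity and uniqueness are discussed there but not proved. The review \cite{CC2} lists uniqueness among the properties of these models, as a summary of earlier papers. We know of no later proof for the model of \cite{CC}.

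Our purpose is to simplify this argument. The starting point is that $\Gap$ is negative semi-definite, so that no perturbation theory is needed. Two potentials driven by the same noise and the same recent spikes approach each other exponentially fast, whatever the strength of the gap junctions. This one comparison replaces all the variation estimates. The theorem on boundary sensitivities is replaced by the fact that the maximum of a Brownian motion has no atom. We obtain in this way the continuity and existence statement of the appendix of \cite{CC} (Theorem \ref{T1}), with a proof of about one page.

The exact transition probabilities involve one more effect, pointed out in \cite[\S4.3.1]{CC}: knowing the past spikes constrains the past noise, which is then no longer Gaussian. The estimates of \cite{CC} do not address this conditioning. To cover the result in this stronger sense too, we prove it for the network itself, together with uniqueness and with positivity on the patterns allowed by refractoriness (Theorem \ref{T2}). Both theorems assume a finite network, positive leak and noise, symmetric non-negative electric conductances and a bounded stimulus, as in \cite{CC}.

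The methods have earlier sources. The energy estimate is the classical logarithmic norm bound for linear systems. The two-copy argument of Lemma \ref{Lforget} comes from filtering theory, where it is due to Kleptsyna and Veretennikov \cite{KV} and to Douc, Fort, Moulines and Priouret \cite{DFMP}. The compactness and uniqueness arguments are the standard ones \cite[Remark 4.8, Theorem 4.1]{FM}, the latter going back to Georgii. All of them are written out below. Besides basic facts on Brownian motion and linear stochastic equations, we quote only Girsanov's formula and Pinsker's inequality.

Section \ref{Smodel} recalls the model, and section \ref{Sflow} contains the energy estimate and the comparison. In section \ref{Sgibbs} we state the two theorems and prove the first. Section \ref{Scons} gives some consequences. The second theorem is proved in the appendix.

\section{The model}\label{Smodel}

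The model is that of \cite[\S2]{CC}.

\subsection{Spike trains}

There are $N$ neurons. We call the interval $]n-1,n]$, $n\in\Z$, \emph{bin} $n$. We set $\omega_k(n)=1$ if neuron $k$ fires in this bin and $\omega_k(n)=0$ otherwise. The vector $\omega(n)\in\cA=\{0,1\}^N$ is a \emph{pattern}, $\omega_m^n=(\omega(m),\dots,\omega(n))$ is a \emph{block}, and a bi-infinite sequence $\omega$ is a \emph{raster}.

Two spikes of a neuron are at least $\ts$ bins apart, where $\ts\ge1$ is an integer. We denote by $\Omega\subset\cA^\Z$ the compact set of rasters obeying this rule. Neuron $k$ is \emph{active} in bin $n$ if $\omega_k(r)=0$ for $n-\ts<r<n$, and \emph{refractory} otherwise. A pattern is \emph{allowed} after a given past if only active neurons fire in it.

We write $\omega\eg{m,n}\omega'$ if $\omega(r)=\omega'(r)$ for $n-m\le r\le n$. When two rasters $\omega,\omega'$ are compared, a prime marks the quantities attached to $\omega'$.

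\subsection{Membrane potential dynamics}

Within a bin, a refractory neuron has $V_k=0$ and an active neuron obeys
\begin{align}\label{model}
c\,dV_k=\Big[&-g_{L,k}(V_k-E_L)-\sum_j g_{kj}(t,\omega)(V_k-E_j)\nonumber\\
&-\sum_j\overline{g}_{kj}(V_k-V_j)+i^{(ext)}_k(t)\Big]dt+\sigma_B\,dW_k ,
\end{align}
where the $W_k$ are independent Brownian motions. The chemical conductances are
\[
g_{kj}(t,\omega)=G_{kj}\sum_{r\in\Z,\ r<t}\alpha_{kj}(t-r)\,\omega_j(r),
\]
where $G_{kj}\ge0$ and $\alpha_{kj}(t)\ge0$ is a polynomial times $e^{-t/\tau_{kj}}$, $\tau_{kj}>0$. A neuron fires in bin $n$ if its potential reaches the threshold $\theta$ during that bin. It then follows (\ref{model}) up to time $n$, when it is reset to $0$.

\medskip\noindent\textbf{Standing assumptions.} The numbers $c,\theta,\sigma_B,g_{L,k}$ are positive, $\overline{g}_{kj}=\overline{g}_{jk}\ge0$, and the stimulus $i^{(ext)}$ is measurable and bounded.
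\medskip

The potential $V(n^+)$ just after the resets at time $n$ belongs to
\[
D_n(\omega)=\big\{y\in\,]-\infty,\theta[^N:\ y_k=0\text{ if $k$ fires or is refractory in bin }n\big\}.
\]
We integrate on $D_n$ with respect to Lebesgue measure on the free coordinates (a unit mass if there are none). The network is started at an integer time $s$ from a history $\past{s}$ and a potential $V(s^+)\in D_s$. It is then constructed bin by bin, by solving a linear equation. A \emph{box} is a set
\[
B_R=[-R,\theta-\theta/R]^N,\qquad R\ge1 .
\]
Boxes increase to $]-\infty,\theta[^N$, and $B_1\cap D_n$ always has measure $1$.

\subsection{Matrix form}

Let $G(t,\omega)$ be the diagonal matrix with entries $g_k=g_{L,k}+\sum_jg_{kj}$, and define $\Gap$ by $(\Gap x)_k=\sum_j\overline{g}_{kj}(x_j-x_k)$. Set
\[
\Phi=\frac{\Gap-G}{c},\qquad f_k=\frac1c\Big(g_{L,k}E_L+\sum_jg_{kj}E_j+i_k^{(ext)}\Big),\qquad \sigma=\frac{\sigma_B}{c}.
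\]
Equation (\ref{model}) becomes
\begin{equation}\label{sde}
dV=(\Phi V+f)\,dt+\sigma\,dW,
\end{equation}
with vectors and matrices restricted to the active neurons.

Put $g_L=\min_kg_{L,k}$ and $\gamma=g_L/c$, and fix $\kappa>0$ smaller than $\gamma$ and than every $1/\tau_{kj}$. The letter $C$ denotes constants which may change from line to line and depend only on the parameters of the model, never on time or on the raster. Constants $C_B$ may also depend on a box $B$.

The profiles $\alpha_{kj}$ and their derivatives are bounded by $Ce^{-\kappa t}$. Summing a geometric series, we get, inside each bin $n$,
\begin{align}
\|\Phi\|+\|\dot\Phi\|+|f|&\le C,\label{bounded}\\
\|\Phi-\Phi'\|+|f-f'|&\le Ce^{-\kappa m}\qquad\text{if }\omega\eg{m,n}\omega'.\label{coef}
\end{align}
Here $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the associated operator norm.

\section{Solutions of the sub-threshold equation}\label{Sflow}

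\subsection{The flow is a contraction}

Let $\Gamma(s,t)=\Gamma(s,t,\omega)$ be the flow of $\dot x=\Phi x$ from time $s$ to time $t\ge s$.

\begin{lemma}\label{Lflow}
For all $x$, $\ e^{-C(t-s)}|x|\le|\Gamma(s,t)x|\le e^{-\gamma(t-s)}|x|$. The same holds for the flow of any principal submatrix of $\Phi$.
\end{lemma}

\begin{proof}
Since $\overline{g}_{kj}=\overline{g}_{jk}\ge0$,
\[
c\,\scal{x,\Phi x}=-\sum_kg_kx_k^2-\frac12\sum_{k,j}\overline{g}_{kj}(x_k-x_j)^2\le-g_L|x|^2 .
\]
Also $\scal{x,\Phi x}\ge-C|x|^2$ by (\ref{bounded}). Both bounds pass to principal submatrices, and $\frac{d}{dt}|x|^2=2\scal{x,\Phi x}$ along a solution.
\end{proof}

In particular, the covariance created by the noise during one bin satisfies
\begin{equation}\label{cov}
C^{-1}I\le\sigma^2\int_{n-1}^n\Gamma(s,n)\Gamma(s,n)^T\,ds\le CI .
\end{equation}

\subsection{The Gaussian representation}

In \cite[\S3.2]{CC} the resets are handled through a simplified formula, which we now recall. Fix a bin $n$. Let $\chi(s,\omega)$ be the diagonal projection on the neurons active at time $s$. Let $\tau_k=r+\ts-1$, where $r\le n-1$ is the last spike of neuron $k$, and $\tau_k=-\infty$ if there is no such spike. With the flow of the full matrix $\Phi$, define
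\begin{equation}\label{U}
U^{(k)}(t)=\int_{-\infty}^t\Gamma(s,t)\chi(s)f(s)\,ds+\sigma\int_{-\infty}^t\un_{s>\tau_k}\Gamma(s,t)\,dW(s).
\end{equation}
The potential of neuron $k$ in bin $n$ is represented by $\widetilde V_k=U^{(k)}_k$. The mean and the covariance of this Gaussian process are called $V^{(d)}$ and $\mathcal Q$ in \cite{CC}. By Lemma \ref{Lflow} and It\^o's isometry, the integrals converge and $\Exp|U^{(k)}(t)|^2\le C$.

\begin{lemma}\label{Lcomp}
If $m\ge\ts$ and $\omega\eg{2m,n}\omega'$, then, with the same noise $W$ for both rasters,
\[
\Exp\sup_{t\in]n-1,n]}|\widetilde V(t)-\widetilde V'(t)|^2\le Ce^{-2\kappa m}.
\]
\end{lemma}

\begin{proof}
Fix $k$. The process $U=U^{(k)}$ solves $dU=(\Phi U+\chi f)dt+\sigma\un_{t>\tau_k}dW$. On $]n-m,n]$, the functions $\chi$ and $\un_{t>\tau_k}$ are the same for both rasters. The noise therefore cancels in $Y=U-U'$:
\[
\dot Y=\Phi Y+(\Phi-\Phi')U'+\chi(f-f').
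\]
By Lemma \ref{Lflow} and (\ref{coef}), for all $t$ in bin $n$,
\[
|Y(t)|\le Ce^{-\gamma m}|Y(n-m)|+Ce^{-\kappa m}\int_{n-m}^ne^{-\gamma(n-s)}\big(1+|U'(s)|\big)\,ds .
\]
The right-hand side has $L^2$ norm at most $Ce^{-\kappa m}$.
\end{proof}

\subsection{Comparison with Brownian motion}

We use Girsanov's formula in the following form \cite[\S\S3.5, 5.3]{KS}. Let $b(t,x)$ be affine in $x$, with bounded measurable coefficients on $[0,1]$. The law $P$ of the solution of $dV=b(t,V)dt+\sigma dW$, $V(0)=x$, has density $e^L$ with respect to the law of $X=x+\sigma W$, where
\begin{equation}\label{girsanov}
\sigma^2L=\int_0^1\scal{b(t,X),dX}-\frac12\int_0^1|b(t,X)|^2dt .
\end{equation}
If $P'$ corresponds to another such drift $b'$, the relative entropy of $P$ with respect to $P'$ is thus $H=\frac1{2\sigma^2}\Exp\int_0^1|(b-b')(t,V)|^2dt$. Pinsker's inequality $\|P-P'\|_1^2\le2H$ gives
\begin{equation}\label{pinsker}
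\|P-P'\|_1^2\le\sigma^{-2}\,\Exp\int_0^1|(b-b')(t,V)|^2dt .
\end{equation}

\section{Spike statistics and the Gibbs distribution}\label{Sgibbs}

\subsection{Transition probabilities}

A \emph{system of transition probabilities} assigns measurably, to each $n$ and each past, a probability $\Prob_n[\,\cdot\,|\,\past{n-1}]$ on the allowed patterns. We write $p_n(\omega)=\Prob_n[\omega(n)\,|\,\past{n-1}]$ and
\[
\var_m[p_n]=\sup\big\{|p_n(\omega)-p_n(\omega')|:\ \omega,\omega'\in\Omega,\ \omega\eg{m,n}\omega'\big\}.
\]
The system is \emph{continuous} if $\var_m[p_n]\to0$ as $m\to\infty$, for each $n$. By compactness, this just says that each $p_n$ is continuous on $\Omega$. A probability $\mu$ on $\Omega$ is \emph{consistent} with the system (it is a chain with complete connections) if
\begin{equation}\label{consistent}
\int F\,\un_{\omega(n)=a}\,d\mu=\int F\,\Prob_n[a\,|\,\past{n-1}]\,d\mu
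\end{equation}
for all $n$, all $a\in\cA$ and all continuous functions $F$ of $\past{n-1}$. It is a \emph{Gibbs distribution} if, moreover, the system is continuous and $p_n>0$ on $\Omega$. Its \emph{potential} is $\phi(n,\omega)=\log p_n(\omega)$.

\subsection{The Gaussian transition probabilities}

The process $\widetilde V$, under its Gaussian law, defines two systems \cite[\S\S4.1, 4.3]{CC}. In the \emph{first passage rule}, an active neuron $k$ fires in bin $n$ if $\sup_{]n-1,n]}\widetilde V_k\ge\theta$. In the \emph{end-of-bin rule}, it fires if $\widetilde V_k(n)\ge\theta$.

\begin{theorem}\label{T1}
Under the standing assumptions, the mean $V^{(d)}$ and the covariance $\mathcal Q$ of $\widetilde V$ have exponentially decaying variations, uniformly in time. For each of the two rules, the system of transition probabilities is continuous and has a consistent probability measure. For the end-of-bin rule it is also positive on $\Omega$.
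\end{theorem}

\begin{proof}
The first assertion follows from Lemma \ref{Lcomp} and the Cauchy--Schwarz inequality.

For an active neuron $k$, let $M_k$ be the variable which the rule compares with $\theta$. Given $U^{(k)}(n-1)$, the law of $U^{(k)}$ on bin $n$ has a density with respect to that of a Brownian motion, by (\ref{girsanov}). The maximum and the final value of a Brownian motion have no atom, so $\Prob[M_k=\theta]=0$. If $\omega\eg{2m,n}\omega'$ with $m\ge\ts$, Lemma \ref{Lcomp} and Chebyshev's inequality give, for every $\eta>0$,
\[
|p_n(\omega)-p_n(\omega')|\le\sum_{k\text{ active}}\Prob\big[|M_k-\theta|\le\eta\big]+C\eta^{-2}e^{-2\kappa m}.
\]
Letting $m\to\infty$ and then $\eta\to0$ proves continuity at $\omega$.

Let $\mu_s$ be the law of a raster which is silent up to time $s$ and is then drawn from the system. It satisfies (\ref{consistent}) for $n>s$. As $\Omega$ is compact, $\mu_s$ has a weak limit point when $s\to-\infty$. Both integrands in (\ref{consistent}) are continuous, so this limit is consistent.

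Finally, given the noise up to time $n-1$, the vector $\widetilde V(n)$ is a non-degenerate Gaussian by (\ref{cov}). It charges every orthant, which is the last assertion.
\end{proof}

\subsection{The exact transition probabilities}

We return to the network of section \ref{Smodel}, with its actual resets. Let $\Prob_{s,v}$ be its law when it starts at time $s$ from the history $\past{s}$ and the potential $v\in D_s$.

\begin{theorem}\label{T2}
Under the standing assumptions, there are a system of transition probabilities $(p_n)$ and constants $p_*>0$, $0<\rho<1$ with the following properties.
\begin{enumerate}
\item[(i)] For every box $B$, every $\omega\in\Omega$, $s<n$ and $v\in B\cap D_s$,
\[
\big|\,\Prob_{s,v}[\omega(n)\,|\,\omega_{s+1}^{n-1}]-p_n(\omega)\big|\le C_B\,\rho^{\,n-s}.
\]
\item[(ii)] For all $n$ and $m$, $\ p_n\ge p_*$ on $\Omega$ and $\var_m[p_n]\le C\rho^m$.
\item[(iii)] Exactly one probability $\mu$ on $\Omega$ is consistent with $(p_n)$, and it is a Gibbs distribution. The law of the raster under $\Prob_{s,v}$ converges weakly to $\mu$ as $s\to-\infty$, for arbitrary initial histories and initial potentials in a fixed box.
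\end{enumerate}
\end{theorem}

By (i), $p_n$ is the probability of a pattern given the whole spike history, with all the constraints that this history puts on the noise. The proof is in the appendix. It does not use Theorem \ref{T1}.

\subsection{Remarks}

\begin{itemize}
\item If $\ts=1$ then $\Omega=\cA^\Z$, and our definition of a Gibbs distribution is exactly that of \cite{CC}. If $\ts>1$, the model forbids some patterns, and positivity can only be asked of the others. One may still extend $\Prob_n$ to all pasts, by first erasing every spike that follows another spike of the same neuron by less than $\ts$ bins. This operation has finite memory, so it preserves continuity and exponential decay.

\item Formula (\ref{U}) does not bring a neuron back to $0$. For one neuron without synapses, with constant $f$ and a single past spike, its value at time $\tau_k$ is $e^{-\gamma(\ts-1)}f/\gamma$. This exceeds $\theta$ when $f$ is large, and silence in the next bin then has probability $0$ under the first passage rule. Hence that rule is not positive in general, and conditioning $\widetilde V$ on a raster may be meaningless. This is why the conditioning in Theorem \ref{T2} is carried out on the network and not on $\widetilde V$.
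\end{itemize}

\section{Consequences}\label{Scons}

We keep the standing assumptions and consider the system of Theorem \ref{T2}.

\subsection{Markovian approximation}

Replace by silence all patterns before time $n-m$ in the argument of $p_n$. This defines a Markov chain of memory depth $m$. For $m\ge\ts$ it allows the same patterns as the network, and by (ii) its potential differs from $\phi$ by at most $C\rho^m/p_*$. The truncation proposed in \cite[\S5]{CC} is thus justified for the exact potential, without assuming weak noise or weak gap junctions.

\subsection{Stationarity}

If the stimulus is constant, (i) shows that the system is invariant under time translation. The translate of $\mu$ is then consistent too, so $\mu$ is stationary by uniqueness.

\section{Conclusion}

The non-commutation of the chemical and electric conductance matrices makes the flow hard to compute, but it plays no role in the Gibbs property. Since gap junctions are dissipative, the leak alone fixes a contraction rate, and the condition $\|\Gap\|<g_L$ can be dropped. The constants in Theorem \ref{T2} depend on $N$ and on the noise amplitude, and we make no claim about large networks or vanishing noise.

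\section{Appendix: proof of Theorem \ref{T2}}

We first bound the transition density over one bin. We deduce that the law of the potential given the spikes forgets its initial condition, and the theorem follows.

\subsection{Estimates on one bin}

Fix $\omega\in\Omega$. For $x\in D_{n-1}$ and Borel sets $S\subset D_n$, define $q_n(x,y)$ by
\[
\int_Sq_n(x,y)\,dy=\Prob_{n-1,x}\big[\text{the pattern of bin $n$ is }\omega(n),\ V(n^+)\in S\big].
\]
This measure is dominated by a Gaussian law, non-degenerate by (\ref{cov}), so the density exists. Inequalities between densities are meant almost everywhere. Put $\lambda=e^{-\gamma}<1$.

\begin{lemma}\label{Lbin}
Uniformly in $n$ and $\omega$, for $x\in D_{n-1}$ and $y\in D_n$:
\begin{enumerate}
\item[(a)] $q_n(x,y)\le Ce^{\lambda|x|-|y|}$;
\item[(b)] for each box $B$ there is $\epsilon_B>0$ such that $q_n(x,y)\ge\epsilon_B$ if $x,y\in B$;
\item[(c)] $\int|q_n-q_n'|(x,y)\,dy\le Ce^{-\kappa m}(1+|x|)$ if $\omega\eg{m,n}\omega'$ and $m\ge\ts$.
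\end{enumerate}
\end{lemma}

\begin{proof}
Shift the bin to $[0,1]$ and keep only the active coordinates. If there are none, then $q_n=1$ and there is nothing to prove.

(a) If we ignore the threshold, the free coordinates of $V(1)$ are Gaussian. Their covariance obeys (\ref{cov}), and their mean $u$ satisfies $|u|\le\lambda|x|+C$ by Lemma \ref{Lflow}. Hence $q_n(x,y)\le Ce^{-|y-u|^2/C}\le Ce^{-|y-u|}\le Ce^{\lambda|x|-|y|}$.

(b) Let $B=B_R$ and $S\subset B\cap D_n$. We use (\ref{girsanov}) with $b(t,x)=\Phi x+f$. Write
\[
X(t)=(1-t)x+tz+\beta(t),
\]
where $z=X(1)$ and the Brownian bridge $\beta$ is independent of $z$. Let $\mathcal E$ be the event that the coordinates of $z$ with $\omega_k(n)=0$ form a point of $S$, and that the others lie in $[\theta,\theta+1]$. Let $\mathcal T=\{\sup|\beta|<\theta/R\}$. Then $\Prob[\mathcal E]\ge|S|/C_B$, where $|S|$ is the measure of $S$, and $\Prob[\mathcal T]\ge1/C_B$.

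On $\mathcal E\cap\mathcal T$, the path $X$ produces the pattern $\omega(n)$, is reset into $S$, and is bounded by $C_B$. Since $\Phi$ is symmetric, It\^o's formula gives
\[
2\int_0^1\scal{\Phi X,dX}=\big[\scal{\Phi X,X}\big]_0^1-\int_0^1\big(\scal{\dot\Phi X,X}+\sigma^2\,\mathrm{tr}\,\Phi\big)dt .
\]
So, by (\ref{bounded}), $L\ge J-C_B$ on $\mathcal E\cap\mathcal T$, where $J=\sigma^{-2}\int_0^1\scal{f,d\beta}$. The pair $(\beta,J)$ is independent of $z$ and has the same law as $(-\beta,-J)$. Therefore $\Exp[e^J\un_{\mathcal T}]=\Exp[\cosh(J)\un_{\mathcal T}]\ge\Prob[\mathcal T]$, and
\[
\int_Sq_n(x,y)\,dy\ge\Exp[e^L\un_{\mathcal E\cap\mathcal T}]\ge e^{-C_B}\,\Prob[\mathcal E]\,\Prob[\mathcal T]\ge\epsilon_B|S| .
\]

(c) The two rasters have the same sets $D_{n-1},D_n$, the same active neurons and the same pattern in bin $n$. The integral is thus at most the $L^1$ distance between the laws of the two paths. Apply (\ref{pinsker}), (\ref{coef}) and the bound $\Exp|V(t)|^2\le C(1+|x|^2)$.
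\end{proof}

Put $w(x)=e^{-(1-\lambda)|x|}$, an integrable function. The exponents in (a) telescope, so that for $\ell\ge1$,
\begin{equation}\label{product}
e^{-|x_0|}\prod_{r=1}^{\ell}q_{s+r}(x_{r-1},x_r)\le C^\ell\prod_{r=0}^{\ell}w(x_r).
\end{equation}

\subsection{Loss of memory of the initial potential}

In this subsection there is a single raster, and we take the initial time to be $0$. Given $u_0\ge0$ on $D_0$, set $u_r(y)=\int u_{r-1}(x)q_r(x,y)\,dx$. Define $\hat u_r$ from $\hat u_0$ in the same way.

\begin{lemma}\label{Lforget}
There is $\rho<1$, depending only on the parameters of the model, such that, if $u_0$ and $\hat u_0$ lie between $M^{-1}\un_{B_1}(x)$ and $Me^{-|x|}$ for some $M\ge1$, then for all $\ell\ge0$,
\[
\Big\|\frac{u_\ell}{\int u_\ell}-\frac{\hat u_\ell}{\int\hat u_\ell}\Big\|_1\le4M^4\rho^\ell .
\]
\end{lemma}

\begin{proof}
We may assume $\ell\ge1$. Put $Z=\int u_\ell$ and $\hat Z=\int\hat u_\ell$. Let $(x_0,\dots,x_\ell)$ be a random sequence with density $Z^{-1}u_0(x_0)\prod_rq_r(x_{r-1},x_r)$. Let $(\hat x_0,\dots,\hat x_\ell)$ be an independent one built from $\hat u_0$. Given a box $B$, call a step $r\in\{1,\dots,\ell\}$ \emph{good} if $x_{r-1},\hat x_{r-1},x_r,\hat x_r$ all lie in $B$. Let $\mathcal N$ be the number of good steps.

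\emph{Many steps are good.} Restricting all variables to $B_1$ gives $Z,\hat Z\ge M^{-1}\epsilon_{B_1}^\ell$. By (\ref{product}), the joint density of the $2\ell+2$ points is at most $M^4C^\ell\prod_rw(x_r)w(\hat x_r)$. Let $\delta_B$ be the largest value of $\int_{D\setminus B}w$ over the finitely many possible sets $D=D_r$. It tends to $0$ as $B$ grows, so we may assume $\delta_B\le1$.

If $\mathcal N<\ell/2$, at least $\ell/4$ of the points lie outside $B$, since each point belongs to at most two steps. Summing over the at most $2^{2\ell+2}$ choices of these points,
\[
\Prob[\mathcal N<\ell/2]\le M^4C^\ell\delta_B^{\ell/4},
\]
with $C$ independent of $B$. We fix $B$ so large that $C\delta_B^{1/4}\le1/2$.

\emph{Each good step contracts.} The function $\Delta_r(y,\hat y)=u_r(y)\hat u_r(\hat y)-u_r(\hat y)\hat u_r(y)$ satisfies
\[
\Delta_r(y,\hat y)=\iint\Delta_{r-1}(x,\hat x)\,q_r(x,y)\,q_r(\hat x,\hat y)\,dx\,d\hat x .
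\]
By antisymmetry, $\Delta_{r-1}$ has integral zero on $B\times B$. The identity therefore remains true if we subtract $\epsilon_B^2$ from $q_r(x,y)q_r(\hat x,\hat y)$ whenever the four points lie in $B$. For such points this product lies between $\epsilon_B^2$ and $C_B$, by Lemma \ref{Lbin}. The subtraction thus multiplies it by a factor between $0$ and some $\rho_B\in\,]0,1[$. We take absolute values and iterate. The two terms of $\Delta_0$ give the same contribution, whence
\[
\iint|\Delta_\ell|\le2Z\hat Z\,\Exp\big[\rho_B^{\mathcal N}\big]\le2Z\hat Z\big(\rho_B^{\ell/2}+M^42^{-\ell}\big).
\]
Since $u_\ell(y)/Z-\hat u_\ell(y)/\hat Z=(Z\hat Z)^{-1}\int\Delta_\ell(y,\hat y)\,d\hat y$, the lemma holds with $\rho=\max(\sqrt{\rho_B},1/2)$.
\end{proof}

\subsection{The transition probabilities}

\subsubsection*{Construction}

By the Markov property, the probability of the block $\omega_{s+1}^n$ under $\Prob_{s,v}$ is
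\[
Z_{s,v}^n=\int\prod_{r=s+1}^nq_r(x_{r-1},x_r)\,dx_{s+1}\cdots dx_n,\qquad x_s=v .
\]
It is positive by Lemma \ref{Lbin}(b). Let $\pi_{s,v}^n$ be the density of $V(n^+)$ given this block.

Start the network from a point of a box $B$, at time $s$ or at time $s-1$. In both cases, by Lemma \ref{Lbin}(a) and (b), the unnormalized density at time $s+1$ satisfies the hypothesis of Lemma \ref{Lforget} with $M=C_B$. So, for $v\in B\cap D_s$,
\[
\|\pi_{s,v}^n-\pi_{s,0}^n\|_1\le C_B\rho^{n-s},\qquad\|\pi_{s,0}^n-\pi_{s-1,0}^n\|_1\le C\rho^{n-s}.
\]
Hence $\pi_{s,0}^n$ converges as $s\to-\infty$ to a density $\pi^n$, which depends only on $\past{n}$, and
\begin{equation}\label{filter}
\|\pi_{s,v}^n-\pi^n\|_1\le C_B\rho^{n-s}.
\end{equation}
Define
\[
p_n(\omega)=\iint\pi^{n-1}(x)\,q_n(x,y)\,dx\,dy .
\]
These numbers sum to $1$ over the allowed patterns $\omega(n)$. For $s<n-1$, the same formula with $\pi_{s,v}^{n-1}$ gives $\Prob_{s,v}[\omega(n)\,|\,\omega_{s+1}^{n-1}]=Z_{s,v}^n/Z_{s,v}^{n-1}$. So (\ref{filter}) proves (i), the case $s=n-1$ being trivial.

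\subsubsection*{Positivity}

By (\ref{filter}), there is a fixed $\ell$ such that $\|\pi_{n-\ell,0}^n-\pi^n\|_1\le1/4$ for all $n$ and $\omega$. By Lemma \ref{Lbin}(a) and (b), $\pi_{n-\ell,0}^n(y)\le C^\ell e^{-|y|}$. Some box $B$, independent of $n$ and $\omega$, therefore has mass at least $3/4$ under $\pi_{n-\ell,0}^n$, and at least $1/2$ under $\pi^n$. Lemma \ref{Lbin}(b) gives $p_{n+1}\ge\epsilon_B/2=:p_*$.

\subsubsection*{Continuity with respect to the raster}

Let $\omega\eg{2m,n}\omega'$ with $m\ge\ts$, and let $s=n-\ell$ with $1\le\ell\le m$. In $Z_{s,0}^j$, for $j=n-1$ or $n$, replace the factors $q_r$ by $q_r'$ one at a time. In each difference, integrating the variables after $x_r$ gives at most $1$. We bound the integral over $x_r$ by Lemma \ref{Lbin}(c), and the earlier ones by (\ref{product}). Thus
\[
|Z_{s,0}^j(\omega)-Z_{s,0}^j(\omega')|\le C^\ell e^{-\kappa m}.
\]
These block probabilities all lie between $C^{-\ell}$ and $1$, so the two ratios $Z_{s,0}^n/Z_{s,0}^{n-1}$ also differ by at most $C^\ell e^{-\kappa m}$. By (i),
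\[
|p_n(\omega)-p_n(\omega')|\le C\rho^\ell+C^\ell e^{-\kappa m}.
\]
Take $\ell=\lceil\eta m\rceil$, with $0<\eta<1$ so small that $C^\eta<e^\kappa$. Both terms decay exponentially in $m$. After increasing $\rho<1$, this completes (ii).

\subsection{Existence and uniqueness of the Gibbs measure}

By (i), the law of the raster under $\Prob_{s,v}$ satisfies (\ref{consistent}) up to an error $C_B\rho^{n-s}\sup|F|$. Since $\Omega$ is compact and the system is continuous, these laws have weak limit points as $s\to-\infty$, and each of them is consistent. To prove (iii), it remains to show that two consistent measures $\mu,\nu$ coincide.

Fix a block $\zeta$, on the times $s+1,\dots,n$, which occurs in $\Omega$. Its probability $\Prob[\zeta\,|\,\past{s}]$ equals $\prod_{r=s+1}^np_r$ if it is allowed after $\past{s}$, and $0$ otherwise. For two pasts which allow $\zeta$, the logarithms of these products differ by at most $\sum_{m\ge0}C\rho^m/p_*\le C$, by (ii). A past ending with $\ts$ silent bins allows $\zeta$, and such pasts have $\mu$-probability at least $p_*^{\ts}$. Hence
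\[
\mu[\zeta]\ge p_*^{\ts}e^{-C}\sup_{\past{s}}\Prob[\zeta\,|\,\past{s}]\ge p_*^{\ts}e^{-C}\,\nu[\zeta].
\]
This inequality extends from blocks to Borel sets. So there is a largest $a\in\,]0,1]$ such that $\mu\ge a\nu$ for \emph{all} pairs of consistent measures. If $a<1$, then $(\mu-a\nu)/(1-a)$ is again a consistent probability measure, and it dominates $a\nu$. This gives $\mu\ge\big(a+a(1-a)\big)\nu$ for all pairs, contradicting the choice of $a$. Therefore $a=1$ and $\mu=\nu$. \qed

\end{document}
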